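# Sharp Worst-Case Bounds for the Residual in Completely Positive Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating minimization for the completely positive factorization rotates a factor $L\in\mathbb R^{n\times r}$ of $A=LL^\top$ so as to shrink its negative part. A random rotation leaves, on average, half of $\|L\|_F^2$ in the negative entries. We ask how much better one can guarantee to do. Over doubly nonnegative matrices of rank at most $d$, the worst case of the best attainable fraction is $\frac12-\Theta(d^{-1/4})$. An explicit randomized start with $3n$ columns attains this order in expectation. If the rows of $L$ lie in a circular cone of half-angle $\arccos\mu$, a random start aligned with the axis leaves an expected fraction of at most $\psi(\mu)+4/\sqrt r$, where $\psi$ is an explicit Gaussian integral and $\psi(0)=\frac12$. For fixed $\mu\in[0,1)$ and $\varepsilon>0$, no polynomial-time algorithm reaches $\psi(\mu)-\varepsilon$ on all completely positive inputs of this kind, unless P = NP.

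**Keywords** Completely positive factorization · alternating minimization · orthogonal group · doubly nonnegative matrices · hardness of approximation.

**Mathematics Subject Classification (2010)** 15B48 · 65K05 · 68Q17 · 90C26.

## 1 Introduction.

A matrix $A\in\mathbb R^{n\times n}$ is *completely positive* if $A=BB^\top$ for an entrywise nonnegative $B$. The least number of columns of such a $B$ is the cp-rank $cp(A)$. Every completely positive matrix is *doubly nonnegative*, that is, positive semidefinite with nonnegative entries. The converse holds only for $n\le4$ (see [11]).

Building on Groetzner and Dür [12], Behling, Lara and Oviedo [2] take any $L\in\mathbb R^{n\times r}$ with $A=LL^\top$ and consider

$$\min_{X,Y}\ \tfrac12\|LX-Y\|_F^2\quad\text{s.t.}\quad X^\top X=I,\ \ Y\ge0. \tag{1}$$

Their method SAM minimizes over $X$ and $Y$ in turn, and its variant SPAM adds a proximal term. For a given $X$, the best $Y$ leaves exactly the negative part $(LX)_-=\max\{-LX,0\}$. We therefore measure progress by the *relative residual*

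$$R(LX)=\|(LX)_-\|_F^2/tr(A).$$

It is shown in [2] that this residual never increases along either method. By the symmetry $X\mapsto-X$, its mean at a uniformly random start is $\frac12$. How far below $\frac12$ can it be guaranteed to go? We give two sharp answers.

The first depends on the rank. For every doubly nonnegative matrix of rank $d$ and every $r\ge3n$, we construct a start with expected residual at most $\frac12-\frac25d^{-1/4}$. Conversely, some doubly nonnegative matrices of rank at most $d$ have no factor, of any width, with residual below $\frac12-O(d^{-1/4})$ (Theorem 1).

The second depends on the angular spread of the rows. Suppose that the rows of $L$ lie in a circular cone of half-angle $\arccos\mu$, and let

$$\psi(\mu)=\mathbb E\,\big(\mu+\sqrt{1-\mu^2}\,g\big)_-^2,\qquad g\sim N(0,1). \tag{2}$$

A random start aligned with the axis of the cone has expected residual at most $\psi(\mu)+4/\sqrt r$. For fixed $\mu\in[0,1)$, it is NP-hard to improve on $\psi(\mu)$ by any constant, even when the optimal value of (1) is zero for every $r\ge n$ (Theorem 2 and Corollary 1). In particular, on general completely positive inputs, no polynomial-time algorithm can guarantee a residual of $0.49$ unless P = NP.

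We know of no earlier bounds of either kind for (1). The methods of [2,12,20] come with stationarity or local guarantees. Dickinson and Gijben [7] proved that weak membership in the completely positive cone is NP-hard, but their tolerance shrinks with the instance, so a fixed relative accuracy is not ruled out. Constant gaps for optimization over nonnegative unit vectors appear in work on quantum proofs with nonnegative amplitudes [1,17]. There the unknown is one or two vectors, whereas (1) prescribes the second moment of all the columns. On the geometric side, Goldberg and Shaked-Monderer [10] studied the angle between the semidefinite and nonnegative cones, and Johnston and Sikora [14] introduced measures of the failure of complete positivity.

Our hardness proof borrows several ideas:

- Masking a witness by random group elements comes from zero-knowledge proofs [9,16]. Broadbent and Grilo [5] used local simulation to prove hardness of a problem with prescribed marginals.
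- The tensorization step is that of Dinur and Steurer [8].
- Khot's smoothing [15], followed by a central limit argument on a subspace of consistent vectors, is the scheme of [4,13].

Section 2 collects preliminaries, and Section 3 presents the two starting points. Section 4 shows that the first has the optimal order, and Section 5 that the second has the optimal constant. Section 6 concludes.

## 2 Remarks on the residual.

Throughout, $A\ne0$ is doubly nonnegative, and a *factor* of $A$ is any real $B$ with $BB^\top=A$. Two factors with the same number of columns differ by an orthogonal matrix on the right (see [12]). Thus every factor with $r$ columns is a feasible value of $LX$ in (1). Appending zero columns does not change $R$.

With $|B|$ taken entrywise, put $sk(B)=\langle B,|B|\rangle$. Then

$$R(B)=\frac12-\frac{sk(B)}{2\,tr(A)}. \tag{3}$$

Let $\delta(A)$ be the infimum of $R(B)$ over all factors of all widths. Equivalently, $\delta(A)\,tr(A)$ is the squared Bures–Wasserstein distance [3] from $A$ to the completely positive cone.

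For $\mu\in[0,1)$, we call $A$ *$\mu$-narrow* if the rows $l_i$ of a factor satisfy $\langle l_i,z\rangle\ge\mu\|l_i\|$ for a common unit vector $z$. This does not depend on the factor, and every doubly nonnegative matrix is $0$-narrow.

Writing $\tau=\mu/\sqrt{1-\mu^2}$, we have $\psi(\mu)=(1-\mu^2)\,\mathbb E(\tau+g)_-^2$. Hence $\psi$ decreases continuously from $\psi(0)=\frac12$ to $\psi(1)=0$. Half-angles of $60^\circ$ and $45^\circ$ give $\psi\approx0.136$ and $\psi\approx0.038$.

The following two estimates are needed in Section 5. The second is Lindeberg's replacement argument.

**Lemma 1** *Let $\alpha\in\mathbb R$.*

*(a) Let $\tau>0$ and $e_j=\mathbb E(\tau+g)_-^j$. For every $\beta\ge0$,*
$$\mathbb E(\alpha+\beta g)_-^2\ge e_2\beta^2+\frac{e_1}{\tau}(\tau^2\beta^2-\alpha^2).$$

*(b) Let $\zeta_a$ be i.i.d. with mean $0$ and variance $1$, and suppose $\kappa=\mathbb E|\zeta_a|^3+\mathbb E|g|^3$ is finite. For every vector $b$,*
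$$\Big|\mathbb E\Big(\alpha+\sum_ab_a\zeta_a\Big)_-^2-\mathbb E(\alpha+\|b\|g)_-^2\Big|\le\kappa^{2/3}\|b\|_\infty^{2/3}\|b\|^{4/3}.$$

*Proof* (a) For $y\ge0$ we have $x_-^2\ge-2xy-y^2$. Take $x=\alpha+\beta g$ and $y=\beta\nu$, where $\nu=(\tau+g)_-$. Since $-g\nu=\tau\nu+\nu^2$, taking expectations gives the lower bound $-2\alpha\beta e_1+\beta^2(2\tau e_1+e_2)$. Now use $2\alpha\beta\le\alpha^2/\tau+\tau\beta^2$.

(b) Assume $b\neq0$. Let $f(x)=x_-^2$, and let $f_h(x)$ be the mean of $f$ over $[x-h,x+h]$. Then $0\le f_h-f\le h^2/3$, and $f_h''$ is $(1/h)$-Lipschitz. Replace the $\zeta_a$ by independent Gaussians one at a time. By Taylor's formula, the difference to be estimated is at most $h^2/3+\kappa\|b\|_3^3/(6h)$. Choose $h=\kappa^{1/3}\|b\|_3$ and use $\|b\|_3^3\le\|b\|_\infty\|b\|^2$. □

## 3 Two starting points for alternating minimization.

Since SAM and SPAM never increase $R$, the bounds of this section hold for all their iterates as well.

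### 3.1 A start governed by the rank.

The next lemma turns a small nonnegative piece of $A$ into a gain that is linear, rather than quadratic, in the size of that piece.

**Lemma 2** *Let $Y,Z\in\mathbb R^{n\times n}$ satisfy $Y\ge0$, $YY^\top\preceq A$ and $ZZ^\top\preceq A$. Choose $S\in\mathbb R^{n\times n}$ with $SS^\top=A-\frac12(YY^\top+ZZ^\top)$, replacing $S$ by $-S$ if $sk(S)<0$. Then*

$$B=\big[\tfrac12(Y+Z),\ \tfrac12(Y-Z),\ S\big] \tag{4}$$

*is a factor of $A$, and $sk(B)\ge\langle Y,|Z|\rangle$.*

*Proof* Expanding $BB^\top$ gives $A$. For $y\ge0$, the sum $(y+z)|y+z|+(y-z)|y-z|$ equals $4y|z|$ if $|z|\ge y$. Otherwise it equals $2y^2+2z^2\ge4y|z|$. Summing over the entries proves the inequality. □

We may delete the zero rows and columns of $A$ and scale so that $tr(A)=1$. Let $\mathbf 1$ denote the all-ones vector.

> **Algorithm 1** Start for a matrix of rank $d$.
>
> **Require:** $A$ doubly nonnegative, with positive diagonal and $tr(A)=1$.
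> 1. Set $w_i=\sqrt{A_{ii}}$, $\eta=w^\top Aw$ and $\Lambda=diag\big((Aw)_i/w_i\big)$.
> 2. If $\eta\ge\sqrt{\pi/(2d)}$, set $Y=Aw\mathbf 1^\top/\sqrt{n\eta}$ and $Z=A^{1/2}Q$, with $Q$ a uniformly random orthogonal matrix.
> 3. Otherwise set $Y=A\Lambda^{-1/2}$ and $Z=A^{1/2}$.
> 4. Return the matrix (4).

**Proposition 1** *Algorithm 1 returns a factor $B$ with $3n$ columns and $\mathbb E\,R(B)\le\frac12-\frac25d^{-1/4}$.*

*Proof* In both cases $Y\ge0$ and $ZZ^\top=A$.

In step 2, $YY^\top=Aww^\top A/\eta\preceq A$ by the Cauchy–Schwarz inequality. A coordinate of a uniform unit vector in $\mathbb R^n$ has mean modulus at least $\sqrt{2/(\pi n)}$, so $\mathbb E|Z_{ij}|\ge w_i\sqrt{2/(\pi n)}$. Hence

$$\mathbb E\langle Y,|Z|\rangle\ge\sqrt{2\eta/\pi}. \tag{5}$$

In step 3, the identity

$$x^\top(\Lambda-A)x=\tfrac12\sum_{i,j}A_{ij}w_iw_j\big(x_i/w_i-x_j/w_j\big)^2$$

gives $A\preceq\Lambda$. Therefore $A^{1/2}\Lambda^{-1}A^{1/2}\preceq I$, and $YY^\top=A\Lambda^{-1}A\preceq A$.

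Put $t_i=(A^{3/2})_{ii}\Lambda_{ii}^{-1/2}$, so that $\langle Y,Z\rangle=\sum_it_i$. Let $\Pi$ be the orthogonal projector onto the range of $A$. Hölder's inequality in an eigenbasis of $A$ gives $A_{ii}^{3/2}\le(A^{3/2})_{ii}\,\Pi_{ii}^{1/2}$, which can be rewritten as

$$A_{ii}\le t_i^{1/2}\,\Pi_{ii}^{1/4}\,(A_{ii}\Lambda_{ii})^{1/4}.$$

We have $\sum_iA_{ii}=1$, $\sum_i\Pi_{ii}=d$ and $\sum_iA_{ii}\Lambda_{ii}=\eta$. Summing over $i$ and applying Hölder's inequality again, we obtain

$$\langle Y,|Z|\rangle\ge\sum_it_i\ge(d\eta)^{-1/2}. \tag{6}$$

By the test in step 2, whichever of (5) and (6) applies is at least $(2/(\pi d))^{1/4}>\frac45d^{-1/4}$. Lemma 2 and (3) finish the proof. □

### 3.2 A start governed by the angle.

Consider the convex hull of the normalized nonzero rows of $L$, and let $z$ be the direction of its point of least norm. This convex quadratic program yields the axis of the narrowest circular cone containing the rows. Sending the axis to the diagonal of the orthant is known to give a nonnegative factor when $\mu\ge\sqrt{(r-1)/r}$ (see [6]). We use the same rotation for all $\mu$.

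> **Algorithm 2** Start aligned with the axis.
>
> **Require:** a factor $L\in\mathbb R^{n\times r}$, with $r\ge2$.
> 1. Compute the axis $z$.
> 2. Return a uniformly random orthogonal $X$ subject to $X^\top z=\mathbf 1/\sqrt r$.

**Proposition 2** *If $A$ is $\mu$-narrow, Algorithm 2 gives $\mathbb E\,R(LX)\le\psi(\mu)+4/\sqrt r$.*

*Proof* A nonzero row of $LX$, once normalized, has the law of
$$\mu_i\mathbf 1/\sqrt r+\sqrt{1-\mu_i^2}\,\vartheta,$$
where $\mu_i\ge\mu$ and $\vartheta$ is uniform on the unit sphere of $\mathbf 1^\perp$. Realize $\vartheta$ as $P\mathbf g/\|P\mathbf g\|$, where $\mathbf g\sim N(0,I_r)$ and $P$ projects onto $\mathbf 1^\perp$. Then

$$\mathbb E\|\vartheta-\mathbf g/\sqrt r\|^2\le1/r+\mathbb E\big(1-\|P\mathbf g\|^2/r\big)^2\le3/r.$$

With $\mathbf g/\sqrt r$ in place of $\vartheta$, the negative part of the row has mean squared norm $\psi(\mu_i)\le\psi(\mu)$. Both versions of the row have mean squared norm one, so the replacement changes that quantity by at most $2\sqrt{3/r}$. Now average over the rows with weights $A_{ii}/tr(A)$. □

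## 4 Worst-case analysis in terms of the rank.

We now show that the exponent in Proposition 1 cannot be improved. The examples are obtained by attaching random signs to the mutually unbiased bases of [19].

**Theorem 1** *There is an absolute constant $c_0$ such that, for every $d\ge1$,*

$$\frac12-c_0\,d^{-1/4}\ \le\ \sup_A\delta(A)\ \le\ \frac12-\frac25\,d^{-1/4}.$$

*The supremum is over the nonzero doubly nonnegative matrices of any order and of rank at most $d$.*

*Proof* The upper bound follows from Proposition 1. For the lower bound, let $q$ be an odd prime, and identify $\mathbb C^q$ with $\mathbb R^{2q}$ through $\langle x,z\rangle=\mathrm{Re}\,x^*z$. Consider the $q^2$ unit vectors

$$x_{ab}(t)=q^{-1/2}e^{2\pi\mathrm i(at^2+bt)/q},\qquad a,b,t\in\mathbb F_q,$$

which we list as $x_1,\dots,x_{q^2}$. For fixed $a$ they form an orthonormal basis of $\mathbb C^q$. For different values of $a$, Gauss sums give $|x_{ab}^*x_{a'b'}|=q^{-1/2}$. Moreover,

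$$\sum_i\langle x_i,z\rangle^2\le q\|z\|^2,\qquad\sum_i\langle x_i,z\rangle^4\le2\|z\|^4. \tag{7}$$

To see the second bound, expand $\sum_{a,b}|x_{ab}^*z|^4$. The only surviving terms have $t_1+t_2=t_3+t_4$ and $t_1^2+t_2^2=t_3^2+t_4^2$, which forces $\{t_1,t_2\}=\{t_3,t_4\}$.

For independent uniform signs $\epsilon_i$, let
$$F(z)=\sum_i\epsilon_i\langle x_i,z\rangle\,|\langle x_i,z\rangle|.$$
By (7), $F$ is $2q$-Lipschitz on the unit sphere. By (7) and Hoeffding's inequality, $\Pr(|F(z)|>s)\le2e^{-s^2/4}$ for each unit $z$. The sphere has a $(1/q)$-net with at most $(3q)^{2q}$ points. A union bound with $s=3\sqrt{q\log3q}$ shows that some choice of signs satisfies

$$|F(z)|\le4\sqrt{q\log3q}\,\|z\|^2\quad\text{for all }z. \tag{8}$$

Fix these signs, let $V$ have rows $\epsilon_ix_i$, and put

$$L=[V,\ q^{-1/4}\mathbf 1],\qquad A=LL^\top.$$

The entries $A_{ij}=\epsilon_i\epsilon_j\langle x_i,x_j\rangle+q^{-1/2}$ are nonnegative. Also $rank(A)\le2q+1$ and $q^2\le tr(A)\le2q^2$.

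Every factor of $A$ has the form $B=LU$ with $\|U\|_2\le1$. Splitting off the last row of $U$, write $B=VU_1+E$. Then

$$\|U_1\|_F^2\le2q,\qquad\|VU_1\|_F\le q,\qquad\|E\|_F\le q^{3/4}.$$

Applying (8) to the columns of $U_1$ gives $sk(VU_1)\le8q\sqrt{q\log3q}$. Since $\big|x|x|-y|y|\big|\le(|x|+|y|)\,|x-y|$, we also have $|sk(B)-sk(VU_1)|\le3q^{7/4}$. Therefore

$$sk(B)/tr(A)\le8\sqrt{(\log3q)/q}+3q^{-1/4}=O(q^{-1/4}).$$

For $d\ge7$, Bertrand's postulate provides an odd prime $q$ of order $d$ with $2q+1\le d$, and (3) gives the claim. Smaller values of $d$ are covered by enlarging $c_0$. □

## 5 Complexity analysis.

The matrices of Section 4 are far from completely positive when $d$ is large. We now show that even completely positive inputs do not allow an efficient improvement of Proposition 2.

We rely on the following consequence of the PCP theorem, due to Petrank [18]. There is a $\gamma\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from *$\gamma$-far* graphs. A graph is $\gamma$-far if every 3-coloring leaves at least a fraction $\gamma$ of its edges monochromatic.

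### 5.1 A moment matrix that does not reveal the coloring.

Let $\mathcal G$ be a graph without isolated vertices. We introduce the following variables:

- for each vertex $v$, a *mask* $\sigma_v\in S_3$ and a color $c_v\in\{1,2,3\}$;
- for each edge $e$, a mask $\sigma_e\in S_3$;
- for each end $v$ of $e$, a permutation $\pi_{ev}\in S_3$ and a color $c_{ev}$.

Each edge $e=vw$ carries five constraints:

$$c_{ev}\ne c_{ew},\qquad c_{ev}=\pi_{ev}(c_v),\quad c_{ew}=\pi_{ew}(c_w),\qquad\pi_{ev}=\sigma_e\sigma_v^{-1},\quad\pi_{ew}=\sigma_e\sigma_w^{-1}.$$

If all five hold, the colors $x_v=\sigma_v^{-1}(c_v)$ satisfy $c_{ev}=\sigma_e(x_v)$ and $c_{ew}=\sigma_e(x_w)$, so $x_v\ne x_w$. Hence, if $\mathcal G$ is $\gamma$-far, every assignment violates at least a fraction $\gamma/5$ of the constraints.

Let $\mathcal U$ be the set of constraints. The *labels* of $u\in\mathcal U$ are the satisfying assignments of its variables. They form a set $\Sigma_u$ with $6$, $18$ or $36$ elements. Put $\Omega=\{(u,a):u\in\mathcal U,\ a\in\Sigma_u\}$.

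Give each constraint four *slots*. Its two or three variables occupy one slot each. The remaining slots hold a dummy variable that has a single value and is common to all constraints.

For $h\in\mathbb R^\Omega$ and a slot $\omega$ of $u$, let $P_\omega h$ be the marginal of $h(u,\cdot)$ on the variable in that slot. Thus the entry of $P_\omega h$ at a value $c$ is the sum of $h(u,a)$ over the labels $a$ that give the variable this value. Let $\mathcal V$ be the subspace of those $h$ whose marginals agree on any two slots holding the same variable. Because of the dummy variable, $\sum_ah(u,a)$ does not depend on $u$ when $h\in\mathcal V$.

**Lemma 3** *From $\mathcal G$ one can compute in polynomial time a rational doubly nonnegative matrix $M_0$, indexed by $\Omega$, with the following properties.*

*(a) The diagonal block of each $u$ is $I/|\Sigma_u|$.*

*(b) The range of $M_0$ is contained in $\mathcal V$.*

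*(c) If $\mathcal G$ is 3-colorable, then $M_0$ is completely positive.*

*Proof* Given a proper 3-coloring of a subgraph, permute its three colors uniformly at random to obtain $x$. Draw all masks independently and uniformly, and set

$$c_v=\sigma_v(x_v),\qquad c_{ev}=\sigma_e(x_v),\qquad\pi_{ev}=\sigma_e\sigma_v^{-1}.$$

This satisfies every constraint of the subgraph. Let $y_{u,a}$ be the indicator that $u$ receives the label $a$. We show that $\mathbb E\,yy^\top$ can be computed without knowing the coloring.

For fixed colors, write $y_{u,a}=\sum_Iy^I_{u,a}$ for the Hoeffding decomposition with respect to the independent masks. Here $I$ is a set of masks, $y^I_{u,a}$ depends only on the masks in $I$, and components with different $I$ are orthogonal.

The label of the first constraint at $e=vw$ is a function of $(\sigma_e,x_v,x_w)$. The label of any other constraint is a function of $(\sigma_e,\sigma_v,x_v)$ for one end $v$ of its edge $e$. So only three cases occur.

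i) $I=\emptyset$. For fixed proper colors each label is uniform on $\Sigma_u$, so $y^I_{u,a}=1/|\Sigma_u|$.

ii) $I=\{\sigma_v\}$. The whole vector $y^I$ depends on the colors only through $x_v$.

iii) $I=\{\sigma_e\}$ or $I=\{\sigma_e,\sigma_v\}$ with $v\in e$. The vector $y^I$ vanishes outside the constraints at $e$, and it depends only on the colors of the two ends of $e$.

Each $y^I\in\mathbb R^\Omega$ is thus defined for any graph, colorable or not. Put

$$M_0=\sum_I\mathbb E\,y^I(y^I)^\top.$$

The expectation is over the masks, together with a uniform color in case ii) and a uniform pair of distinct colors in case iii). This matrix is positive semidefinite and computable in polynomial time.

By orthogonality, the restriction of $M_0$ to the constraints of any 3-colorable subgraph equals $\mathbb E\,yy^\top$. This proves (c). Any three edges form a 3-colorable subgraph, so the entries of $M_0$ are probabilities and (a) holds.

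For (b), take a column of $M_0$ and two slots holding the same variable. At most three edges are involved. Both marginals give the joint probability of the column's label and the value of that variable, so they agree. □

### 5.2 Consistent vectors have no large entries.

Let $\bar P_\omega h$ be the average of $P_{\omega'}h$ over all slots $\omega'$ that hold the same variable as $\omega$. Define

$$Gh=\tfrac12(\bar P_\omega h)_\omega,\qquad C=G^\top G,\qquad D=\tfrac14\sum_\omega P_\omega^\top P_\omega,\qquad(Th)(u)=\sum_ah(u,a).$$

All four matrices are entrywise nonnegative, and

$$\langle h,(D-C)h\rangle=\tfrac14\sum_\omega\|P_\omega h-\bar P_\omega h\|^2. \tag{9}$$

Thus $0\preceq C\preceq D$, and $Dh=Ch$ for $h\in\mathcal V$. The matrix $D$ is block diagonal over $u$, with unit diagonal and entries in $[0,1]$. In particular $\|C\|_2\le\|D\|_2\le36$.

**Lemma 4** *If $\mathcal G$ is $\gamma$-far, then $\|Gh\|^2\le\lambda\|Th\|^2$ for all $h\ge0$, where $\lambda=1-\gamma/180$.*

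*Proof* Fix $f=Th$, normalized so that $\|f\|^2=|\mathcal U|$. By convexity, we may assume that each $h(u,\cdot)$ is supported on one label $a_u$. Then $\langle h,Dh\rangle=\|f\|^2$. Write the quantity (9) as $\rho^2|\mathcal U|$ with $\rho\ge0$. We must show that $\rho^2\ge\gamma/180$.

Every constraint has a dummy slot. So (9) gives a constant $\bar f\ge0$ with $\|f-\bar f\mathbf 1\|\le2\rho|\mathcal U|^{1/2}$, and hence $\bar f\ge1-2\rho$.

Assign to each variable a value at which its averaged marginal is largest. Let $\mathcal B$ be the set of constraints that this assignment violates. For $u\in\mathcal B$, the label $a_u$ disagrees with the assignment in some slot $\omega$. Let $s\ge0$ be the entry of $\bar P_\omega h$ at the value given by $a_u$. The entry at the assigned value is at least $s$, so

$$\|P_\omega h-\bar P_\omega h\|^2\ge(f(u)-s)^2+s^2\ge f(u)^2/2.$$

Therefore $\sum_{u\in\mathcal B}f(u)^2\le8\rho^2|\mathcal U|$. Since $|\mathcal B|\ge\gamma|\mathcal U|/5$, the triangle inequality on $\mathcal B$ gives

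$$(1-2\rho)\sqrt{\gamma/5}\le(2+\sqrt8)\rho.$$

It follows that $\sqrt{\gamma/5}\le6\rho$. □

We index $\mathbb R^{\Omega^\ell}$ by pairs $(u,a)$, where now $u\in\mathcal U^\ell$ and $a\in\Sigma_u=\prod_i\Sigma_{u_i}$. We write $b_u$ for the block $b(u,\cdot)$.

**Lemma 5** *For every $\theta>0$ there are arbitrarily large $\ell$, depending only on $\theta$ and $\gamma$, with the following property. If $\mathcal G$ is $\gamma$-far, then*

$$\sum_u\|b_u\|_\infty^2\le\theta^2\|b\|^2\qquad\text{for all }b\in\mathcal V^{\otimes\ell}.$$

*Proof* For $J\subseteq\{1,\dots,\ell\}$, let $G_J$ act as $G$ on the tensor factors in $J$ and as the identity on the others. Define $C_J$, $D_J$ and $T_J$ likewise. All the factors preserve nonnegativity, so Lemma 4 lets us replace $G$ by $T$ in one factor at a time, as in [8]. This gives

$$\|G_Jh\|^2\le\lambda^{|J|}\|T_Jh\|^2\qquad\text{for }h\ge0. \tag{10}$$

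Take $\ell=mt$, and partition $\{1,\dots,\ell\}$ into sets $J_1,\dots,J_m$ of size $t$. Put $\bar C=\frac1m\sum_jC_{J_j}$ and $\bar D=\frac1m\sum_jD_{J_j}$. For $b\in\mathcal V^{\otimes\ell}$ we have $\bar Cb=\bar Db$.

Let $h$ keep one entry of largest modulus from each block $b_u$ and be zero elsewhere. Then

$$\|h\|^2=\langle h,b\rangle=\langle h-\bar Dh+\bar Ch,\,b\rangle\le\big(\|\bar Dh-h\|+\|\bar Ch\|\big)\|b\|. \tag{11}$$

In each block, $D_{J_j}h-h$ is supported on labels that differ from the kept label, and differ from it only inside $J_j$. There are at most $36^t$ such labels, and none of these entries exceeds the kept one in modulus. The supports for different $j$ are disjoint. Hence

$$\|\bar Dh-h\|^2\le36^t\|h\|^2/m.$$

Since $h$ has at most one nonzero entry per block, $\|T_J|h|\|=\|h\|$ for every $J$. For $i\ne j$, inequality (10) therefore gives

$$\langle C_{J_i}h,C_{J_j}h\rangle=\|G_{J_i\cup J_j}h\|^2\le\big\|G_{J_i\cup J_j}|h|\big\|^2\le\lambda^{2t}\|h\|^2.$$

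The $m$ terms with $i=j$ are each at most $36^{2t}\|h\|^2$. Thus $\|\bar Ch\|\le(\lambda^t+36^t/\sqrt m)\|h\|$, and (11) yields

$$\|h\|\le\big(\lambda^t+2\cdot36^t/\sqrt m\big)\|b\|.$$

It remains to choose $t$ large, and then $m$ large. □

### 5.3 The threshold.

**Theorem 2** *Fix $\mu\in[0,1)$ and $\varepsilon>0$. Given a nonzero rational $\mu$-narrow doubly nonnegative matrix $A$ of order $n$, it is NP-hard to distinguish between the following cases:*

*i) $A$ is completely positive and $cp(A)\le n$;*

*ii) $\delta(A)\ge\psi(\mu)-\varepsilon$.*

*Proof* We first choose constants that depend only on $\mu$, $\varepsilon$ and $\gamma$.

- Take a rational $\eta\in(\mu^2,1)$, with denominator $p$, such that $\psi(\sqrt\eta)\ge\psi(\mu)-\varepsilon/3$.
- Let $\kappa$ be the constant of Lemma 1(b) for a standardized Bernoulli$(\eta)$ variable, and take $\theta>0$ with $(\kappa\theta)^{2/3}\le\varepsilon/3$.
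- Take $\ell$ from Lemma 5, so large that $6^{-\ell}(\eta-\mu^2)^{-2}\le\varepsilon/3$.

*Construction.* Let $M=M_0^{\otimes\ell}$, and let $W$ be any factor of $M$. By Lemma 3(b), the columns of $W$ lie in $\mathcal V^{\otimes\ell}$. By Lemma 3(a), for fixed $u$ the rows $W_{u,a}$ are orthogonal, with squared norm $1/|\Sigma_u|$. Their sum $z=\sum_aW_{u,a}$ is a unit vector, and it does not depend on $u$.

Number the labels in each $\Sigma_u$ by distinct integers from $1$ to $36^\ell$. For $\xi\in\{1,\dots,p\}^{36^\ell}$, put
$$S(u,\xi)=\{a\in\Sigma_u:\xi_a\le p\eta\}.$$
For uniform $\xi$, this set contains each label independently with probability $\eta$. Let $N$ be the $0/1$ matrix whose row $(u,\xi)$ is the indicator of $\{u\}\times S(u,\xi)$, and let $n_0$ be its number of rows.

Row $(u,\xi)$ of $NW$ has squared norm $f=|S(u,\xi)|/|\Sigma_u|$, and its inner product with $z$ is also $f$. In particular $\|NW\|_F^2=\eta n_0$.

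Form $N'$ by deleting the rows with $f<\mu^2$ and repeating each remaining row $|\Omega|^{2\ell}$ times. The reduction outputs

$$A=N'MN'^\top.$$

This matrix is computable in polynomial time and doubly nonnegative. It is $\mu$-narrow, because each nonzero row of $N'W$ makes an angle with $z$ whose cosine is $\sqrt f\ge\mu$.

*Colorable graphs.* Here $M$ is completely positive by Lemma 3(c), and $cp(M)\le|\Omega|^{2\ell}\le n$ by Carathéodory's theorem. Since $N'\ge0$, case i) holds.

*Far graphs.* Let $B$ be any factor of $A$. After appending zero columns, $B$ differs by an orthogonal matrix from $N'$ times a fixed factor of $M$. Hence $B=N'W$ for some factor $W$ of $M$.

Let $b^j$ be the $j$-th column of $W$. For fixed $u$ and uniform $\xi$,

$$(Nb^j)_{u,\xi}=\eta z_j+\sqrt{\eta(1-\eta)}\sum_ab^j_{u,a}\zeta_a,$$

where the $\zeta_a$ are independent standardized Bernoulli$(\eta)$ variables. Put

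$$\alpha_j=\eta z_j,\qquad\beta_{ju}^2=\eta(1-\eta)\|b^j_u\|^2,\qquad\tau^2=\eta/(1-\eta).$$

For each $u$ we have $\sum_j\alpha_j^2=\eta^2$ and $\sum_j\beta_{ju}^2=\eta(1-\eta)$. So the last term in Lemma 1(a) sums to zero over $j$, and

$$\sum_j\mathbb E(\alpha_j+\beta_{ju}g)_-^2\ge e_2\,\eta(1-\eta)=\eta\,\psi(\sqrt\eta).$$

We pass from Gaussian to Bernoulli sums by Lemma 1(b). Summed over $j$ and averaged over $u$, the error is at most

$$\frac{\eta\,\kappa^{2/3}}{|\mathcal U|^\ell}\sum_j\sum_u\|b^j_u\|_\infty^{2/3}\|b^j_u\|^{4/3}\le\frac{\eta\,(\kappa\theta)^{2/3}}{|\mathcal U|^\ell}\sum_j\|b^j\|^2=\eta\,(\kappa\theta)^{2/3}.$$

Here we used Hölder's inequality, Lemma 5 and $tr(M)=|\mathcal U|^\ell$. Consequently,

$$\|(NW)_-\|_F^2\ge\big(\psi(\mu)-2\varepsilon/3\big)\,\eta n_0.$$

Since $|\Sigma_u|\ge6^\ell$, Chebyshev's inequality shows that at most $\varepsilon n_0/3$ rows were deleted. Each has squared norm below $\eta$. The kept rows therefore have negative part of squared norm at least $(\psi(\mu)-\varepsilon)\eta n_0$, and total squared norm at most $\eta n_0$. Repeating all of them equally often does not change the ratio. Thus $R(B)\ge\psi(\mu)-\varepsilon$, which is case ii). □

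Because exact factors may be irrational, we state the algorithmic consequence in terms of the variable $Y$ in (1).

**Corollary 1** *Fix $\mu\in[0,1)$ and $\varepsilon>0$. Suppose that a polynomial-time algorithm, given any nonzero rational $\mu$-narrow completely positive $A$ with $cp(A)\le n$, returns a rational $Y\in\mathbb R^{n\times r}$, with $r\ge n$ of its own choice, such that $Y\ge0$ and*

$$\min_{X^\top X=I}\|LX-Y\|_F^2\le(\psi(\mu)-\varepsilon)\,tr(A).$$

*Then P = NP. If the algorithm is randomized and succeeds with probability at least $\frac12$, then RP = NP.*

*Proof* By the solution of the Procrustes problem, the minimum equals
$$tr(A)+\|Y\|_F^2-2\,tr\big((Y^\top AY)^{1/2}\big).$$
This can be approximated to within $\varepsilon\,tr(A)/8$ in polynomial time. Run the algorithm, with its time bound enforced, on the instances of Theorem 2 for $\varepsilon/2$. In case ii), the minimum is at least $(\psi(\mu)-\varepsilon/2)\,tr(A)$ for every $Y\ge0$. Evaluating it therefore separates the two cases, and never accepts in case ii). □

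## 6 Concluding remarks.

We have determined how far the residual of (1) can be guaranteed to fall below its value at a random start. For doubly nonnegative matrices of rank at most $d$, the worst-case gain has order exactly $d^{-1/4}$. For $\mu$-narrow completely positive matrices, $\psi(\mu)$ is the threshold for efficient algorithms, assuming RP ≠ NP.

Under that assumption, SAM and SPAM started from Algorithm 2 with $r$ large have an optimal worst-case guarantee, and they have it before the first iteration. No polynomial number of columns, iterations or restarts, carried out with polynomial precision, improves it by a constant. The hard instances are very large and highly structured, so this does not conflict with the good performance reported in [2].

Two questions remain open. As a function of the order $n$ rather than the rank, our bounds place the worst-case gain only between constant multiples of $n^{-1/4}$ and $n^{-1/8}$. We also do not know whether an efficient algorithm can gain more than order $d^{-1/4}$ when the input is promised to be completely positive.

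## References

1. R. Bassirian, B. Fefferman, and K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. arXiv:2306.13247, 2023.
2. R. Behling, H. Lara, and H. Oviedo. Computing the completely positive factorization via alternating minimization. *Optimization Online*, 2022.
3. R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.
4. J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.
5. A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM Journal on Computing*, 51, 2022.
6. Chebyshev direction of closed convex pointed cones. arXiv:2612.17993, 2026.
7. P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 57:403–415, 2014.
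8. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
9. C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. In *CRYPTO*, 1992.
10. F. Goldberg and N. Shaked-Monderer. On the maximum angle between copositive matrices. arXiv:1307.7519, 2013.
11. L. J. Gray and D. G. Wilson. Nonnegative factorization of positive semidefinite nonnegative matrices. *Linear Algebra and its Applications*, 31:119–127, 1980.
12. P. Groetzner and M. Dür. A factorization method for completely positive matrices. *Linear Algebra and its Applications*, 591:1–24, 2020.
13. V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.
14. N. Johnston and J. Sikora. Completely positive completely positive maps (and a resource theory for non-negativity of quantum amplitudes). arXiv:2110.13568, 2021.
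15. S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.
16. J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.
17. M. Miyamoto. Near-optimal gap amplification for nonnegative unentangled quantum proofs. arXiv:2608.07986, 2026.
18. E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.
19. W. K. Wootters and B. D. Fields. Optimal state-determination by mutually unbiased measurements. *Annals of Physics*, 191:363–381, 1989.
20. Z. Zhang and B. Li. Exterior point method for completely positive factorization. arXiv:2102.08048, 2021.
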